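# Solvability versus Causality in Non-Sequential Decentralized Stochastic Control: Imaginary Agents and Changes of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-sequential control system is *solvable* if its closed-loop equations have a unique, measurable solution for every policy and every realization of the randomness. Solvable systems need not be causal. We determine, up to lower-order factors, the worst-case price of making a solvable system with $N$ agents and standard Borel spaces causal. Every such system can be executed exactly by $N(N+1)/2$ imaginary agents, who act in sequence and each apply the policy of one real agent. Some systems with binary actions require $\Omega(N^2/\log^3N)$ of them. Alternatively, every such system reduces to a causal one with the same $N$ agents by a policy-independent change of measure. The density is at most $(C\log 2N)^N$, no absolute continuity assumption is needed, and exponential growth in $N$ is unavoidable. Finally, the two prices cannot both be small. For some solvable teams with costs in $\{0,1\}$, every model with $M$ imaginary agents and cost bounded by $B\ge1$ that approximates all expected costs within $1/3$ has $M\log 2B\ge N^{2-o(1)}$.

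## 1 Introduction

In Witsenhausen's intrinsic model [22], each of $N$ decision makers (DMs) acts once, on a measurement that may depend on the actions of all the others. No order of play is prescribed. The model has *Property SM* (solvability-measurability) if every team policy determines the actions uniquely and measurably. It has *Property C* (causality) if the DMs can be scheduled so that the identity and the measurement of the next DM are always determined by what has already happened. Witsenhausen proved that C implies SM and that the converse fails. Andersland and Teneketzis [5] placed causal implementability and deadlock-freeness between the two; see also [21].

Mrani-Zentar, Simpson and Yüksel [18] bring causal systems within the reach of sequential methods by two devices. The first replaces the DMs by $N$ *imaginary* DMs indexed by time. The second, following [23], is a policy-independent change of measure, which moves a likelihood ratio into the cost. Both are developed under Property C. Since SM already makes the optimization problem well posed, it is natural to ask whether these devices work under SM, and at what price. In this paper we show that each of them works, and we find its worst-case price nearly exactly.

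For a fixed realization of the randomness, a solvable system is known in physics as a *process function* [7, 9]. The closest earlier work is by Abbott, Mhalla and Pocreau [2]. They show that process functions save at most a quadratic number of queries in computing Boolean functions. They also give a separation with exponent $\log4/\log3\approx1.26$ and ask whether it is tight.

The related question for partitions of a cube into subcubes has a longer history. The exponents $1.26$, $1.5$ and $2-o(1)$ are due to Savický [20], to Göös, Pitassi and Watson [14], and to Ambainis, Kokainis and Kothari [4]. Such partitions do not in general define solvable systems, because a solvable system consults each DM at only one measurement and different DMs may use different policies. Our construction borrows columns and transversals from [14], the alternation of conjunctions and disjunctions from [4], and lookup tables from [1]. To meet the additional constraint, it reassigns idle DMs and settles conflicts on separate DMs.

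As for changes of measure, a finite process can be simulated by guessing and postselecting (see [6]), at a price that grows with the sizes of its spaces. Our bound does not depend on the spaces. It rests on the fact that an intersecting family of small sets cannot be widely spread [3], which we use through the theorem of Park and Pham [19].

**Contributions.**

(i) We show that Property C holds exactly when $N$ imaginary DMs suffice, and Property SM exactly when $N(N+1)/2$ suffice (Theorem 2.1). This part adapts a classical argument on certificates [10].

(ii) We construct solvable systems that need $\Omega(N^2/\log^3N)$ imaginary DMs (Theorem 3.1). The worst-case gap between solvability and causality is therefore quadratic up to logarithmic factors. This also answers the question in [2].

(iii) We reduce every solvable standard Borel team to a causal team with the same DMs and policies, using a policy-independent density of at most $(C\log2N)^N$ (Theorem 4.1).

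(iv) We prove a lower bound that trades the number of imaginary DMs against the size of the transformed cost (Theorem 4.2). It allows randomization, signed costs and approximation, and it covers policy-independent static reductions.

Throughout, $[n]=\{1,\dots,n\}$ and logarithms are to base 2.

## 2 Solvability, Causality and Imaginary Decision Makers

### 2.1 The intrinsic model

A system consists of the following.

1. A standard Borel space $\Omega$ with a probability measure $P$.
2. For each $i\in[N]$, a standard Borel measurement space $\mathbb Y^i$ and a standard Borel action space $\mathbb U^i$ with at least two elements. We write $\mathbb U=\prod_i\mathbb U^i$.
3. Borel measurement functions $\eta^i:\Omega\times\mathbb U\to\mathbb Y^i$.

A team policy $\gamma$ is a tuple of Borel maps $\gamma^i:\mathbb Y^i\to\mathbb U^i$. The closed-loop equations are
$$u^i=\gamma^i(\eta^i(\omega,\mathbf u)),\qquad i\in[N].\tag{1}$$

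**Definition 2.1.** The system has *Property SM* if, for every $\gamma$ and $\omega$, (1) has exactly one solution $\mathbf u^\gamma(\omega)$, and this solution is Borel in $\omega$.

A team is such a system together with a bounded Borel cost $c$. Its expected cost is $J(\gamma)=E[c(\omega,\mathbf u^\gamma(\omega))]$.

Let $\mathbb V=\{(i,y):i\in[N],\,y\in\mathbb Y^i\}$. To *consult* a point $(i,y)$ is to obtain $\gamma^i(y)$. Put
$$A(\omega,\mathbf u)=\{(i,\eta^i(\omega,\mathbf u)):i\in[N]\}.$$
Whether $\mathbf u$ solves (1) depends only on the values of $\gamma$ on $A(\omega,\mathbf u)$.

### 2.2 Models with imaginary decision makers

We extend the imaginary model of [18] by allowing several imaginary DMs to stand for the same real DM.

**Definition 2.2.** An *imaginary model with $M$ DMs* consists of a probability space $\bar\Omega$ and measurable $\mathbb V$-valued maps $\phi_1,\dots,\phi_M$ that do not depend on the policy. Under $\gamma$, it runs as follows:
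$$(i_k,\bar y^k)=\phi_k(\bar\omega,\bar u^1,\dots,\bar u^{k-1}),\qquad \bar u^k=\gamma^{i_k}(\bar y^k),\qquad k\in[M].$$
It *represents* the system if $\bar\Omega=\Omega$ and there is a Borel map $\Phi$ such that $\Phi(\omega,\bar u^1,\dots,\bar u^M)$ solves (1) for every $\omega$ and $\gamma$. We write $M^*$ for the least $M$ in a representation, with $M^*=\infty$ if there is none.

We use the following functional form of the causality property of [18, 22].

**Definition 2.3.** The system has *Property C* if some imaginary model on $\Omega$ with $N$ DMs behaves as follows. For every $(\omega,\mathbf u)$, under the constant policy $\gamma\equiv\mathbf u$, the sequence $(i_1,\dots,i_N)$ is a permutation of $[N]$ and $\bar y^k=\eta^{i_k}(\omega,\mathbf u)$ for all $k$.

### 2.3 Characterization of Property C and Property SM

The next property is called pairwise exclusivity in [11].

**Lemma 2.1.** *Under Property SM, for every $\omega$ and $\mathbf u\ne\mathbf v$ there is an $i$ with $u^i\neq v^i$ and $\eta^i(\omega,\mathbf u)=\eta^i(\omega,\mathbf v)$.*

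**Proof.** Suppose not. Let $\gamma^i$ equal $u^i$ at $\eta^i(\omega,\mathbf u)$ and $v^i$ elsewhere. Then both $\mathbf u$ and $\mathbf v$ solve (1). ⋄

**Theorem 2.1.** *Every system has $M^*\ge N$. Moreover,*
$$\mathrm C\iff M^*=N,\qquad\qquad \mathrm{SM}\iff M^*<\infty\iff M^*\le N(N+1)/2.$$

**Proof.**

**Step 1.** A run of a representation with output $\mathbf u$ must consult every point of $A(\omega,\mathbf u)$. Otherwise we could change the policy at an unconsulted point of this set, leaving the run unchanged while $\mathbf u$ ceases to solve (1). Hence $M^*\ge N$. If $M^*=N$, applying this to constant policies gives Property C.

Conversely, run the model of Definition 2.3 under any $\gamma$. An initial segment with distinct identities is also an initial segment of a run under some constant policy, so the next identity is new. The whole run is therefore the run under some constant policy $\mathbf u$, and this $\mathbf u$ solves (1).

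**Step 2.** Suppose $M^*<\infty$. Then a Borel solution exists for every policy. That this forces uniqueness is known [7, 8]; we include a proof.

Let $\mathbf u\ne\mathbf v$ solve (1) for some $(\omega,\gamma)$, and put $W=\prod_i\{u^i,v^i\}$. Draw a random policy whose values at the finitely many points $(i,y)\in\bigcup_{\mathbf w\in W}A(\omega,\mathbf w)$ are independent and uniform on $\{u^i,v^i\}$, with value $u^i$ elsewhere. All its solutions lie in $W$, and each $\mathbf w\in W$ is a solution with probability $1/|W|$. The number of solutions is at least one and has mean one, so it always equals one. But with positive probability both $\mathbf u$ and $\mathbf v$ are solutions, a contradiction.

**Step 3.** Suppose SM holds, and fix $\mathbf a\in\mathbb U$. We proceed in rounds $t=1,\dots,N+1$. Let $\gamma_t$ agree with $\gamma$ at the points consulted before round $t$, and with $\mathbf a$ elsewhere. Let $\mathbf u_t$ be its solution at $\omega$. In round $t$, consult the points of $A(\omega,\mathbf u_t)$ that have not yet been consulted.

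Round $t$ makes at most $N-t+1$ consultations. Indeed, it makes none if $\mathbf u_t=\mathbf u_j$ for some $j<t$. Otherwise, for each $j<t$, Lemma 2.1 gives a point of $A(\omega,\mathbf u_j)\cap A(\omega,\mathbf u_t)$ at which $\gamma_j$ and $\gamma_t$ differ. This point cannot have been consulted before round $j$, so it was consulted in round $j$. Thus $t-1$ distinct points of $A(\omega,\mathbf u_t)$ are already known.

In particular, $\gamma_{N+1}=\gamma$ on $A(\omega,\mathbf u_{N+1})$, so $\mathbf u_{N+1}=\mathbf u^\gamma(\omega)$. There are at most $N(N+1)/2$ consultations, and shorter runs can be padded.

Finally, each coordinate of $\mathbf u_t$ is $a^i$ or an earlier answer. So $\mathbf u_t$ is found by testing finitely many Borel equations, and all the maps are Borel. ⋄

## 3 Solvable Systems That Need Nearly Quadratically Many Imaginary Decision Makers

**Theorem 3.1.** *For every $N\ge64$ there is an $N$-DM system with Property SM, a one-point $\Omega$, binary actions and finite measurement spaces such that*
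$$M^*\ge\frac{N^2}{2^{16}\log^3N}.$$

### 3.1 Modules

Consider $n$ DMs with binary actions and a common finite measurement set $X$. A *cell* is a set of team policies defined by conditions $\gamma^i(x^i)=u^i$, with at most one condition for each DM. A DM with no condition is *idle* in the cell, and the others are *used*. If $i$ is idle, we may *split* the cell on $(i,x)$ into two cells according to the value of $\gamma^i(x)$.

**Definition 3.1.** An *$(n,s,\kappa)$-module* is a partition of all team policies of $n$ DMs into cells, some of which are declared *accepting*. Each accepting cell uses at most $s$ DMs and carries a *key* in $\{0,1\}^\kappa$. A function $g:X\to\{0,1\}$ *has key $z$* if $(g,\dots,g)$ lies in an accepting cell with key $z$.

**Lemma 3.1.** *For every module and every $N\ge n$, there is an $N$-DM system with Property SM, a one-point $\Omega$, binary actions and $\mathbb Y^i=X\cup\{*\}$, in which $\mathbf u^\gamma$ determines the cell containing the restriction of $\gamma$.*

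**Proof.** Add $N-n$ idle DMs, and split every cell on $(i,*)$ for each idle $i$. Every cell now has the form $\{\gamma:\gamma^i(y^i)=u^i\text{ for all }i\}$.

The constant policy $\mathbf u$ lies in precisely the cells with action vector $\mathbf u$. Hence there is exactly one such cell, and we let $\eta(\mathbf u)$ be its measurement vector. Then $\mathbf u$ solves (1) if and only if $\gamma$ lies in the cell of $\mathbf u$. Since the cells form a partition, the solution exists and is unique. ⋄

### 3.2 Three operations on modules

Different copies of a module always use disjoint copies of $X$.

**Table of length $m$.** Start from an $(n,s,\kappa)$-module. Add $m$ DMs and the measurements $\{0,1\}^\kappa\times[m]$, and call $\{z\}\times[m]$ *table $z$*. Split each accepting cell with key $z$ by giving $(z,j)$ to the $j$th new DM, for all $j\in[m]$. The $m$ answers form the new key.

This is an $(n+m,s+m,m)$-module. If $g|_X$ has key $z$, then the key of $g$ is its content on table $z$.

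**Series of $L$ copies.** Start from an $(n,s,\kappa)$-module and take $n+(L-1)s$ DMs. Partition the team policies by a first copy placed on the first $n$ DMs. Partition each accepting cell by a second copy placed on the first $n$ DMs that are idle in that cell, and continue in this way. After $t<L$ acceptances at most $ts$ DMs are used, so $n$ idle DMs are available. Accept after $L$ acceptances, with key the bitwise sum modulo 2 of the $L$ keys.

This is an $(n+(L-1)s,Ls,\kappa)$-module. If the restrictions of $g$ to the copies have keys $z_1,\dots,z_L$, then $g$ has key $z_1\oplus\dots\oplus z_L$.

**Tournament of $q$ copies.** Fix $r\ge1$, a nonempty set $\Pi$ of injections $[r]\to[3r]$, and surjections from $\{0,1\}^\lambda$ onto $\Pi$ and onto $[r]$. Place $q$ copies of an $(n,s,\kappa+(q-1)\lambda)$-module on disjoint sets of DMs. Read a key as $(z,\ell)$, where $z\in\{0,1\}^\kappa$ and $\ell$ contains a $\lambda$-bit instruction for each other copy.

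For each pair $a<b$, add a grid $G_{ab}$ of measurements, which is a copy of $[r]\times[3r]$, together with $3r$ new DMs. The point $(x,j)$ is only ever given to the $j$th of these DMs. The instructions define *claims* about this grid:

- The instruction of $a$ for $b$ names some $\pi\in\Pi$. Copy $a$ claims that all the points $(x,\pi(x))$ receive the answer 1.
- The instruction of $b$ for $a$ names some $x\in[r]$. Copy $b$ claims that the whole column $\{x\}\times[3r]$ receives the answer 0.

Each claim uses each DM at most once. The two claims have exactly one point in common, and they contradict each other there.

For an accepting cell $D$ of copy $a$ with key $(z,\ell)$, let $D^+$ be the cell defined by the conditions of $D$ and the $q-1$ claims of $a$ named by $\ell$. Give $D^+$ the key $z$. The DMs of all the other copies are idle in $D^+$.

**Lemma 3.2.** *The cells $D^+$ are the accepting cells of a $\big(qn+3r\binom q2,\ s+3r(q-1),\ \kappa\big)$-module.*

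**Proof.** Begin with the product of the $q$ partitions. In each product cell, and for each pair of copies that both accept, split on the common point of their claims. Each answer refutes one of the pair, so at most one accepting copy remains unrefuted.

If there is one, split on the remaining points of its claims. This is allowed because, in each of its grids, at most one point has been read and that point belongs to its claim. We obtain a partition $\mathcal P$ into cells.

If $\gamma\in D^+$, then copy $a$ accepts and is unrefuted. The cell of $\mathcal P$ containing $\gamma$ therefore includes all the conditions of $D^+$. Thus $D^+$ is a union of cells of $\mathcal P$.

Distinct cells $D^+$ are disjoint: either they come from disjoint cells of one copy, or they contain contradictory claims. Merge the cells of $\mathcal P$ inside each $D^+$, and declare all other cells non-accepting. ⋄

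The merging step is where causality is lost. It makes the DMs of the losing copies idle, so that a subsequent series can use them again.

### 3.3 The lower bound

Call a module *$d$-hard* if there is a rule for answering successive queries to $g$ such that, after fewer than $d$ queries, every key is the key of some $g$ consistent with the answers. After $d-1$ queries, the rule can fix one such $g$ and follow it. We may therefore assume that at least one key remains possible at all times.

**Lemma 3.3.** *There is a set $\Pi$ of at most $2^{3r}$ injections $[r]\to[3r]$ with the following property. If $Z\subseteq[r]\times[3r]$ has at most $r$ points in each column, then the graph of some $\pi\in\Pi$ avoids $Z$.*

**Proof.** A uniformly random injection avoids a given $Z$ with probability at least $\prod_{j=0}^{r-1}\frac{2r-j}{3r-j}\ge2^{-r}$. Hence $8^r$ independent injections all fail with probability at most $e^{-4^r}$. There are at most $2^{3r^2}<e^{4^r}$ sets $Z$, so a union bound applies. ⋄

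**Lemma 3.4.** *Suppose a module is $d$-hard.*

*(a) If $2^\kappa\ge d$, adding a table gives a $d$-hard module.*

*(b) A series of $L$ copies is $Ld$-hard.*

*(c) A tournament of two copies, with $r^2\ge2d$, $\lambda=3r$ and $\Pi$ from Lemma 3.3, is $2d$-hard.*

**Proof.** In each copy, answer by the given rule.

(a) Answer table queries by 0. After fewer than $d$ queries, some table $z$ is untouched. The key $z$ is still possible, and table $z$ can be filled arbitrarily.

(b) After fewer than $Ld$ queries, some copy has received fewer than $d$. Complete the other copies so that they have keys. Then choose the key of this copy to obtain any desired sum.

(c) In each column of the grid, answer 0 at the first $r$ points queried and 1 at later ones. Suppose fewer than $2d$ queries have been made. Some column has received fewer than $r$ queries, so a claim of the second copy is consistent with the answers. By Lemma 3.3, a claim of the first copy is also consistent with them.

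One of the two copies has received fewer than $d$ queries. For any $z$, complete this copy to have key $(z,\ell)$, where $\ell$ names its consistent claim, and complete the grid so that the claim holds. The resulting $g$ has key $z$. ⋄

**Proof of Theorem 3.1.**

**Step 1.** We construct $4^k$-hard $(n_k,s_k,2k)$-modules. For $k=0$, take no DMs and a single accepting cell with the empty key.

Given the $k$th module, put $r=2^{k+1}$. Add a table of length $2k+2+3r\le4r$, form a tournament of two copies of the result, and then form a series of two copies of the tournament. By Lemma 3.4 the result is $4^{k+1}$-hard. Its keys have length $2k+2$, and
$$s_{k+1}\le2s_k+14r,\qquad n_{k+1}\le2n_k+s_k+18r.$$
Dividing by $2^{k+1}$ and summing gives
$$s_k\le14k2^k,\qquad n_k\le2^k\sum_{j<k}(7j+18)\le18k^22^k.$$

**Step 2.** For $k\ge1$, a series of $k$ copies of the $k$th module has at most $32k^22^k$ DMs and is $k4^k$-hard. Choose the largest $k$ with $32k^22^k\le N$ and apply Lemma 3.1.

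On the policies $(g,\dots,g)$ with $g(*)=0$, a representation with $M$ DMs makes at most $M$ queries to $g$. Their answers determine the solution, and hence the key. There is more than one key, so $M^*\ge k4^k$.

By maximality, $N<256k^22^k$. Also $k\le\log N$. Hence $k4^k>N^2/(2^{16}\log^3N)$. ⋄

**Remark 3.1.** Let $f(g)$ be the first bit of the key of $g$, or 0 if $g$ has no key. This total Boolean function is computed by a process function with $N$ queries, while every decision tree for it has depth $\Omega(N^2/\log^3N)$. The quadratic upper bound of [2] is therefore tight up to logarithmic factors.

## 4 Causal Reduction by a Change of Measure

### 4.1 Policy-independent causal reduction under solvability

We now keep the number of DMs equal to $N$ and change the cost instead.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for every system with Property SM. There are an imaginary model on $\Omega\times[0,1]^N$ that consults each real DM exactly once, and a policy-independent Borel function $\Lambda$ with $0\le\Lambda\le(C\log2N)^N$, such that*
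$$\int_{[0,1]^N}\Lambda(\omega,\xi,\mathbf u)\,c(\omega,\mathbf u)\,d\xi=c(\omega,\mathbf u^\gamma(\omega))\tag{2}$$
*for every $\omega$, $\gamma$ and bounded Borel $c$. Here $\mathbf u$ is the vector of actions in the run at $(\omega,\xi)$ under $\gamma$.*

Such a model is itself a system with Property C, with the original DMs and policies. With the cost $\Lambda c$, every policy has its original expected cost.

A family of sets is *intersecting* if any two of its members meet. We use the following result.

**Park–Pham theorem** [19, Theorem 1.1]. *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ be a nonempty family of nonempty subsets of a finite set, each of size at most $h$, where $h\ge2$. Let $p_c$ be the density at which a random subset, with elements included independently, contains a member of $\mathcal H$ with probability $1/2$. If $\theta\le p_c/(C_0\log h)$, there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$ and $\sum_{S\in\mathcal G}\theta^{|S|}\le1/2$.*

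Put $\theta=1/(2C_0\log2N)$. Let $\mathcal V$ be the standard Borel space of nonempty subsets of $\mathbb V$ with at most $N$ elements.

**Lemma 4.1.** *Let $\Sigma$ be standard Borel, and let $F\subseteq\Sigma\times\mathcal V$ be analytic with nonempty intersecting sections $F_\sigma$. There are finite lists $\mathcal G_\sigma$ of distinct members of $\mathcal V$, Borel in $\sigma$, such that every member of $F_\sigma$ contains a member of $\mathcal G_\sigma$ and $\sum_{S\in\mathcal G_\sigma}\theta^{|S|}\le1/2$.*

**Proof.**

**Step 1.** For analytic $E\subseteq\Sigma\times\mathcal V$, let $E^\perp$ consist of the pairs $(\sigma,S)$ such that $S$ meets every member of $E_\sigma$. This set is coanalytic.

Suppose $E$ has intersecting sections, so that $E\subseteq E^\perp$. Lusin's separation theorem [15, 14.7] gives a Borel set $E_1$ with $E\subseteq E_1\subseteq E^\perp$. Then $E\subseteq E_1\cap E_1^\perp$, and separating again gives a Borel set $E_2$ with $E\subseteq E_2\subseteq E_1\cap E_1^\perp$. Thus $E$ lies in a Borel set with intersecting sections.

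**Step 2.** By a *sunflower* we mean $N+1$ distinct sets whose pairwise intersections all equal one set, its *kernel*. A set of size at most $N$ that meets every member of a sunflower must meet its kernel. So in an intersecting subfamily of $\mathcal V$, each kernel meets every member, and therefore also every kernel. Adding all kernels to each section thus preserves the intersecting property. It also preserves analyticity.

Starting from $F$, alternate this operation with Step 1 countably many times and take the union. We obtain a Borel set containing $F$ whose sections are intersecting and closed under taking kernels.

Let $\mathcal H_\sigma$ consist of the inclusion-minimal members of its section at $\sigma$. Minimality is a Borel condition, since each member has finitely many subsets. The family $\mathcal H_\sigma$ contains no sunflower, so it is finite by the Erdős–Rado lemma [13].

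**Step 3.** A set and its complement cannot both contain a member of $\mathcal H_\sigma$, so $p_c\ge1/2$. The Park–Pham theorem supplies a suitable $\mathcal G_\sigma$. It cannot contain the empty set, and we may keep only its members that are subsets of members of $\mathcal H_\sigma$.

By the Lusin–Novikov theorem [15, 18.10], the finite families $\mathcal H_\sigma$ can be listed in a Borel way. There are then finitely many candidates for $\mathcal G_\sigma$, and we take the first that works. ⋄

**Proof of Theorem 4.1.** A *state* $\sigma$ consists of $\omega$, the nonempty set $I$ of DMs who have not acted, and the actions of the others. Let $F_\sigma$ consist of the sets
$$\{(i,\eta^i(\omega,\mathbf v)):i\in I\},$$
where $\mathbf v$ ranges over the action vectors that extend the known actions. The set $F$ is analytic, and its sections are intersecting by Lemma 2.1. Take $\mathcal G_\sigma$ from Lemma 4.1. Delete any member that names a DM twice or names a DM outside $I$, since it lies in no member of $F_\sigma$.

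In state $\sigma$, use a fresh coordinate of $\xi$ to select $S\in\mathcal G_\sigma$ with probability $\theta^{|S|}$. Consult the points of $S$ and move to the resulting state. With the remaining probability, abandon the run and give fixed measurements to the remaining DMs.

Let $\mathbf u$ be the final action vector. Set $\Lambda=\theta^{-N}$ if the run was not abandoned and, in every state, the selected set was the first member of $\mathcal G_\sigma$ contained in $A(\omega,\mathbf u)$. Set $\Lambda=0$ otherwise. This is a Borel function of $(\omega,\xi,\mathbf u)$.

Fix $\omega$ and $\gamma$. If $\Lambda\ne0$, every DM was consulted at $\eta^i(\omega,\mathbf u)$. Hence $\mathbf u=\mathbf u^\gamma(\omega)$, and this determines all the selections.

Conversely, suppose we always select the first member contained in $A(\omega,\mathbf u^\gamma(\omega))$. By induction, the answers agree with $\mathbf u^\gamma(\omega)$ and such a member exists at each state, so $\Lambda\neq0$. The sizes of the selected sets sum to $N$, so this sequence of selections has probability $\theta^N$. This proves (2) with $C=2C_0$. ⋄

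### 4.2 The trade-off between imaginary decision makers and the size of the cost

An *$(M,B)$-reduction* of a team, where $B\ge1$, is an imaginary model with $M$ DMs on any probability space, together with a measurable cost $\bar c$, such that $|\bar c|\le B$ and
$$\big|E^\gamma[\bar c(\bar\omega,\bar u^1,\dots,\bar u^M)]-J(\gamma)\big|\le1/3\qquad\text{for all }\gamma.$$
A policy-independent static reduction with bounded cost is a special case, with $M=N$.

For costs in $[0,1]$, Theorem 2.1 gives a reduction with $M=N(N+1)/2$ and $B=1$. Theorem 4.1 gives one with $M=N$ and $\log B\le N\log\log2N+O(N)$. In both cases $M\log2B\le N^{2+o(1)}$. The next theorem shows that no combination of the two devices improves this exponent.

**Theorem 4.2.** *There are absolute constants $C',c'>0$ such that the following hold for all sufficiently large $N$. In each part, the team has $N$ DMs, Property SM, a one-point $\Omega$, binary actions, finite measurement spaces and costs in $\{0,1\}$.*

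*(a) For some team, every $(M,B)$-reduction satisfies*
$$M\log2B\ge N^2\,2^{-C'\sqrt{\log N}}.$$

*(b) For some team, every $(N,B)$-reduction satisfies $B\ge2^{c'N}$.*

We need a probabilistic version of hardness. Consider deterministic query trees that never repeat a query, and identify their leaves with partial assignments $p$. Write $|p|$ for the number of assigned values, and $\mu(p)$ for the probability that $g\sim\mu$ extends $p$.

**Definition 4.1.** A module is *$(d,\varepsilon)$-opaque* if for each key $z$ there is a probability measure $\mu_z$ on the functions with key $z$, such that every tree of depth at most $d$ satisfies
$$\sum_{\text{leaves }p}\underline\mu(p)\ge1-\varepsilon,\qquad\text{where }\underline\mu(p)=\min_z\mu_z(p).$$

**Lemma 4.2.** *Take a $(d,\varepsilon)$-opaque module with $\kappa\ge1$. In the system of Lemma 3.1, let the cost be the first bit of the key, and 0 on non-accepting cells. Every $(M,B)$-reduction of this team with $M\le d$ satisfies $6B\varepsilon\ge1$.*

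**Proof.** Choose keys $z,z'$ with different first bits, and use the policies $(g,\dots,g)$ with $g(*)=0$. For fixed $\bar\omega$, the cost $\bar c$ is a function of the leaf of a tree of depth at most $d$. The laws of this leaf under $\mu_z$ and $\mu_{z'}$ share mass at least $1-\varepsilon$, so the two means of $\bar c$ differ by at most $2B\varepsilon$. After integration over $\bar\omega$, they must differ by at least $1/3$. ⋄

Let $\bar\mu$ be the average of the $\mu_z$, and put $\delta=\bar\mu-\underline\mu$. For $|p|\le d$, let $\Delta(p)$ be the largest sum of $\delta$ over the leaves of a tree that starts from $p$ and stops with at most $d$ values assigned. Put $\Delta(p)=0$ for $|p|>d$. Then $\Delta(\emptyset)\le\varepsilon$, and $\delta(p)\le\Delta(p)$ when $|p|\le d$.

Call a nonnegative function of partial assignments *superadditive* if, for every new query, its value at $p$ is at least the sum of its values at the two extensions of $p$. Both $\Delta$ and all probability measures are superadditive.

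Suppose the variables are divided into blocks, $p_a$ is the part of $p$ in block $a$, and each $f_a$ is superadditive. Every query changes only one factor of $\prod_af_a(p_a)$, so every tree satisfies
$$\sum_{\text{leaves }p}\ \prod_af_a(p_a)\le\prod_af_a(\emptyset).\tag{3}$$

Part (b) of the next lemma is an XOR lemma in the spirit of [12, 16].

**Lemma 4.3.** *Suppose a module is $(d,\varepsilon)$-opaque, with $d\ge1$.*

*(a) If $2^\kappa\ge100d$, adding a table gives a $(d,\varepsilon+\frac1{100})$-opaque module.*

*(b) A series of $2L$ copies is $(Ld,(4\varepsilon)^L)$-opaque.*

*(c) A tournament of $q=100L$ copies, with $\Pi$ the set of all injections, is $\big(Ld,\ \varepsilon+\frac2{100}+qre^{-2r^2/d}\big)$-opaque.*

**Proof.**

(a) To obtain the key $z'$, draw $z$ uniformly and draw $g|_X$ from $\mu_z$. Write $z'$ in table $z$ and zeros in all other tables.

Consider a leaf $p$ whose table answers are all zero. At least a fraction $99/100$ of the tables are untouched, so $p$ has probability at least $\frac{99}{100}\underline\mu(p|_X)$ for every $z'$. Restricted to $X$, these leaves are the leaves of a tree of depth at most $d$. Summing over them proves (a).

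(b) Define $\mu'_z$ by drawing $z_1,\dots,z_{2L}$ uniformly subject to having sum $z$, and then drawing the copies independently from the $\mu_{z_a}$. Expand
$$\prod_a\Big(\underline\mu(p_a)+\big[\mu_{z_a}(p_a)-\underline\mu(p_a)\big]\Big).$$
Every term except the product of all the square brackets involves at most $2L-1$ keys, and these are independent and uniform. The exceptional term is nonnegative. Taking expectations gives
$$\mu'_z(p)\ge\prod_a\bar\mu(p_a)-\prod_a\delta(p_a).$$
The first product sums to one over the leaves.

At each leaf of a tree of depth at most $Ld$, at least $L$ copies have $|p_a|\le d$. Therefore
$$\prod_a\delta(p_a)\le\sum_{S\subseteq[2L],\,|S|=L}\ \prod_{a\in S}\Delta(p_a)\prod_{a\notin S}\bar\mu(p_a).$$
By (3), the sum of the right-hand side over the leaves is at most $\binom{2L}{L}\varepsilon^L\le(4\varepsilon)^L$.

(c) Put $\rho=\min(1,r/d)$. Under $\nu$, let all grid values be independent and equal to 1 with probability $\rho$. For $w\in[q]$, let $\nu_w$ be the law obtained by modifying a sample from $\nu$ as follows.

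- In each $G_{aw}$ with $a<w$, set a uniformly random column to zero.
- In each $G_{wb}$ with $b>w$, if no injection has only ones on its graph, set the graph of a fixed injection to one.

After the modification, some instructions $\ell$, chosen as a function of $w$ and the grids, name only true claims of copy $w$.

Define $\mu'_z$ by drawing $w$ uniformly, the grids from $\nu_w$, copy $w$ from $\mu_{(z,\ell)}$, and the other copies independently from $\bar\mu$. The resulting function has key $z$. Writing $p_G$ for the grid part of $p$, we have
$$\mu'_z(p)\ge\frac1q\sum_w\underline\mu(p_w)\,\nu_w(p_G)\prod_{a\ne w}\bar\mu(p_a).$$
Into this we substitute
$$\underline\mu(p_w)\nu_w(p_G)\ge\bar\mu(p_w)\nu(p_G)-\delta(p_w)\nu(p_G)-\bar\mu(p_w)\big(\nu(p_G)-\nu_w(p_G)\big)_+,$$
and we sum over the leaves of a tree of depth at most $Ld$. The first term contributes one.

For the second term, use $\delta(p_w)\le\Delta(p_w)+\bar\mu(p_w)1_{\{|p_w|>d\}}$. At each leaf, fewer than $L$ indices have $|p_w|>d$. By (3), the loss is at most $\varepsilon+L/q=\varepsilon+\frac1{100}$.

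The loss from the third term is the average over $w$ of a total variation distance. It compares the laws of the leaf when the grids have law $\nu$ and law $\nu_w$, all copies being drawn independently from $\bar\mu$. Couple the two runs through the modification. They can differ only in two ways.

- Some grid $G_{wb}$ had no injection of ones. When an injection is built column by column, at least $2r$ unused positions are available in each column. So this event has probability at most $qr(1-\rho)^{2r}\le qre^{-2r^2/d}$.
- The unmodified run reads a 1 in a column that is set to zero. This run reads at most $\rho Ld\le rL$ ones in the grids on average, and it is independent of $w$ and of the chosen columns. A given grid point lies in a chosen column with probability $1/(qr)$. So this event has probability at most $L/q=\frac1{100}$.

Adding the losses proves (c). ⋄

**Proposition 4.1.** *There are positive integers $K_0,C_1$ such that, for every integer $K\ge K_0$, some module with $\kappa\geq1$ and at most $2^{K^2+C_1K}$ DMs is $(2^{2K^2},\frac1{100})$-opaque.*

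**Proof.** Put $L=2^K$, $q=100L$ and $\kappa=2K^2+7$. For $k=0,\dots,K$, we construct $(L^{2k},\frac1{100})$-opaque modules with key length $\kappa$ and $n_k$ DMs.

For $k=0$, let $2\kappa$ DMs read $2\kappa$ distinct points. Every cell accepts, with key the sum modulo 2 of the two halves. Under the uniform law on the functions with a given key, each single bit is uniform. So this module is $(1,0)$-opaque.

For $k<K$, put
$$r=KL^k,\qquad\lambda=r\lceil\log3r\rceil,\qquad m=\kappa+(q-1)\lambda.$$
Add a table of length $m$, form a tournament of $q$ copies, and then form a series of $2L$ copies. We have $2^\kappa\ge100L^{2k}$ and, for large $K$,
$$qre^{-2r^2/L^{2k}}\le100K2^{K^2}e^{-2K^2}\le\tfrac1{100}.$$
By Lemma 4.3, the error is at most $\frac1{20}$ after the tournament, and at most $5^{-L}\le\frac1{100}$ after the series. The depth has been multiplied by $L^2$.

Put $e_k=m+3qr=O(K^3L^{k+1})$. The tournament has at most $q(n_k+e_k)$ DMs, and its accepting cells use at most $n_k+e_k$. Hence $n_{k+1}\le102L(n_k+e_k)$, and
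$$n_K\le(102L)^K\Big(2\kappa+\sum_{k<K}e_k(102L)^{-k}\Big)=2^{K^2+O(K)}.\qquad\diamond$$

**Proof of Theorem 4.2.**

**Step 1.** Put $K_1=\lceil\sqrt{\log N}\rceil$ and $N'=\lfloor N/(K_1+1)\rfloor$. For $K_0\le K\le K_1$, put
$$T_K=\lfloor N'2^{-K^2-C_1K-1}\rfloor.$$
Note that $T_{K_1}=0$. Whenever $T_K\ge1$, form a series of $2T_K$ copies of the module in Proposition 4.1. It has at most $N'$ DMs and is $(T_K2^{2K^2},25^{-T_K})$-opaque.

Also take the module in which $N'$ DMs read distinct points and the key is their parity. With uniform laws, it is $(N'-1,0)$-opaque.

Place the teams that Lemma 4.2 associates with these modules side by side. Pad to $N$ DMs using constant measurements, and let the cost be the sum modulo 2 of the component costs. This team has Property SM.

**Step 2.** Consider an $(M,B)$-reduction and put $\tau=\log2B\ge1$. Freezing all components but one at policies of cost zero gives an $(M,B)$-reduction of the remaining component. Lemma 4.2 yields $M\ge N'$ from the parity component. Since $25^\tau>6B$, it also yields
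$$M>T_K2^{2K^2}\qquad\text{whenever }T_K\ge\tau.$$

If $T_{K_0}<\tau$, then $\tau=\Omega(N')$, so $M\tau=\Omega(N'^2)$. Otherwise, let $K<K_1$ be the largest index with $T_K\ge\tau$. Then
$$T_K\ge N'2^{-K^2-C_1K-2},\qquad 2\tau>N'2^{-(K+1)^2-C_1(K+1)-1},$$
so $M\tau\ge N'^22^{-O(K)}$. Both cases give (a).

**Step 3.** For (b), use Proposition 4.1 to fix one $(d,\frac1{100})$-opaque module with $n$ DMs and $d\ge4n$. Put $T=\lfloor N/2n\rfloor$. A series of $2T$ copies has at most $N$ DMs and is $(Td,25^{-T})$-opaque, and $Td\ge N$ once $N\ge2n$. Lemma 4.2 gives $B\ge25^T/6$. ⋄

## 5 Example

Consider three DMs with binary actions and measurements
$$y^1=(1-u^2)u^3,\qquad y^2=(1-u^3)u^1,\qquad y^3=(1-u^1)u^2.$$
This system illustrates deadlock in [18], and it is the process on which the separation in [2] is built. No measurement function is constant, so Property C fails.

To represent it, consult all three DMs at $y=0$, and call the answers $\mathbf v$. If the answers are all equal, then $\mathbf v$ solves (1). Otherwise exactly one $i$ has $\eta^i(\mathbf v)=1$. Consult that DM at $y=1$ and replace $v^i$ by the answer. The other two measurements remain zero, so the result solves (1). By Theorem 2.1, the system has Property SM and $M^*=4$.

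To use only three DMs, choose $i$ uniformly at random. Consult the other two DMs at $y=0$, and then consult $i$ at the measurement that their actions determine. Put $\Lambda=0$ unless $\eta^j(\mathbf u)=0$ for both $j\neq i$. When this holds, put $\Lambda=1$ if the three actions are equal, and $\Lambda=3$ if they are not.

If the solution has equal actions, all three choices of $i$ produce it. Otherwise exactly one choice has nonzero weight. Thus (2) holds with $\Lambda\le3$.

## 6 Conclusion

Every solvable system with $N$ DMs and standard Borel spaces can be made causal in a policy-independent way, either by adding imaginary DMs or by changing the measure. The worst-case number of imaginary DMs lies between $\Omega(N^2/\log^3N)$ and $N(N+1)/2$. A quadratic overhead also appears in constructions that turn a dynamic order into a fixed one [17]; here a nearly quadratic overhead is necessary even when the order may be dynamic. With only $N$ DMs, the worst-case logarithm of the density lies between $\Omega(N)$ and $N\log\log2N+O(N)$.

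Three questions remain open: whether the factor $\log^3N$ can be removed, whether the density can always be bounded by $C^N$, and whether every solvable team attains the trade-off of Theorem 4.2(a) between its two endpoints.

## References

[1] S. Aaronson, S. Ben-David and R. Kothari, Separations in query complexity using cheat sheets, *Proc. STOC*, 2016.

[2] A. A. Abbott, M. Mhalla and P. Pocreau, Classical and quantum query complexity of Boolean functions under indefinite causal order, arXiv:2506.05187.

[3] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* 194 (2021).

[4] A. Ambainis, M. Kokainis and R. Kothari, Nearly optimal separations between communication (or query) complexity and partitions, *Proc. CCC*, 2016; see arXiv:1512.00661 and arXiv:1512.01210.

[5] M. S. Andersland and D. Teneketzis, Information structures, causality, and nonsequential stochastic control I: design-independent properties, *SIAM J. Control Optim.* 30 (1992).

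[6] M. Araújo, P. A. Guérin and Ä. Baumeler, Quantum computation with indefinite causal structures, *Phys. Rev. A* 96 (2017).

[7] Ä. Baumeler, F. Costa, T. C. Ralph, S. Wolf and M. Zych, Reversible time travel with freedom of choice, *Class. Quantum Grav.* 36 (2019).

[8] Ä. Baumeler and E. Tselentis, Equivalence of grandfather and information antinomy under intervention, arXiv:2004.12921.

[9] Ä. Baumeler and S. Wolf, The space of logically consistent classical processes without causal order, *New J. Phys.* 18 (2016).

[10] H. Buhrman and R. de Wolf, Complexity measures and decision tree complexity: a survey, *Theoret. Comput. Sci.* 288 (2002).

[11] H. Dourdent, K. Simonov, A. Leitherer, E.-C. Boghiu, R. Kunjwal, S. Halder, R. Augusiak and A. Acín, Paradox-free classical non-causality and unambiguous non-locality without entanglement are equivalent, arXiv:2512.23599.

[12] A. Drucker, Improved direct product theorems for randomized query complexity, *Comput. Complexity* 21 (2012).

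[13] P. Erdős and R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* 35 (1960).

[14] M. Göös, T. Pitassi and T. Watson, Deterministic communication vs. partition number, *Proc. FOCS*, 2015.

[15] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[16] U. Maurer, K. Pietrzak and R. Renner, Indistinguishability amplification, *Proc. CRYPTO*, 2007.

[17] R. Mothe and J. Bavaresco, Efficient quantum-circuit simulation of classical control of computational order, arXiv:2611.17454.

[18] O. Mrani-Zentar, R. Simpson and S. Yüksel, Non-sequential decentralized stochastic control revisited: causality and static reducibility, arXiv preprint, 2022.

[19] J. Park and H. T. Pham, A proof of the Kahn–Kalai conjecture, *J. Amer. Math. Soc.* 37 (2024).

[20] P. Savický, On determinism versus unambiguous nondeterminism for decision trees, ECCC Report TR02-009, 2002.

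[21] D. Teneketzis, On information structures and nonsequential stochastic control, *CWI Quarterly* 10 (1997).

[22] H. S. Witsenhausen, On information structures, feedback and causality, *SIAM J. Control* 9 (1971).

[23] H. S. Witsenhausen, Equivalent stochastic control problems, *Math. Control Signals Systems* 1 (1988).
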